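# Balanced Non-overlapping Replication Is Stochastically Optimal for Exchangeable Workers When the Batch Size Divides the Job Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A job of $Bb$ tasks is replicated on $N\ge B$ workers, each of which can hold $b$ tasks. We prove that, for every $k$, the balanced assignment of non-overlapping batches maximizes the number of $k$-sets of workers that hold the whole job. The comparison is with all assignments, including overlapping and unbalanced ones. Hence this assignment minimizes the job compute time in the usual stochastic order for every exchangeable law of the service times, with no independence assumption. We then allow overlapping batches of arbitrary, unequal sizes, for independent workers whose service time is proportional to their batch size. For $N$ tasks and $N$ workers with shifted-exponential task times of shift $\Delta$ and rate $\mu$, no assignment improves on the mean of the balanced one by more than $1/(2B\mu)$, provided that $B=N\Delta\mu$ is a divisor of $N$. For Pareto task times with fixed parameters, non-overlapping batches minimize the mean up to an additive constant.

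## I. Introduction

A computation that is spread over many machines is often delayed by a few slow ones, called stragglers [2]. A common remedy is to give each task to several workers. The designer must then choose how to group the tasks into batches, and whether the batches should overlap. Repeated disjoint batches, cyclically overlapping batches [3] and randomly chosen batches [4] have all been proposed.

Behrouzi-Far and Soljanin [1] compared such assignments by their average job compute time. For i.i.d. exponential, shifted-exponential and Pareto service times, they showed that the balanced assignment is the best one among non-overlapping assignments [1, Theorems 1, 2 and Corollary 1]. They also considered overlapping schemes whose batches split into groups that contain each task exactly once. They carried out that comparison for three schemes on six workers, stated that it extends to other sizes, and left the unrestricted problem open.

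Related questions have been studied elsewhere. Yu and Gibbons [5] analyzed the best and worst replica placements for operations that read many objects. Finner's generalization of Hölder's inequality [6] bounds the probability that independent workers cover a job. Cutler and Radcliffe [7, Corollary 11] obtained a bound of the same kind for dominating sets in regular graphs. The closest result we know is due to Zderzhikov and Shabanov [8, Theorems 5.1 and 5.4]. They proved that if $b$-subsets of $Bb$ coupons are drawn independently from a common distribution, then the uniform distribution on the blocks of a partition stochastically minimizes the collection time, and that only such distributions minimize its mean.

For i.i.d. workers, the optimality of balanced non-overlapping batches can be derived from [6], or from [8] by Poissonization when $B\mid N$. We do not claim that case as new. Both results, however, compare particular averages over the number of finished workers. They do not give a comparison when that number is prescribed, which is what arbitrary exchangeable service times require. Our contributions are the following.

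First, when the batch capacity divides the number of tasks, we prove the comparison separately for every number $k$ of finished workers, and we show that the optimum is unique for $B\le k\le N-\lceil N/B\rceil$ (Theorem 1). This gives stochastic optimality among all assignments, for every exchangeable law and every $N\ge B$. It contains the optimality statements of [1] quoted above and the inequality of [8].

Second, we treat workers that form several classes, such as racks or machine types, and are exchangeable only within each class. Non-overlapping batches remain optimal among the assignments that give no task more than its share of any class (Theorem 2). Examples show that the hypotheses of these two theorems cannot simply be dropped.

Finally, for independent workers, we remove the common batch capacity (Theorem 3). In the scaling model of [1], this yields nearly tight lower bounds over all assignments for shifted-exponential and Pareto task times (Theorems 4 and 5).

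Section II describes the model. Sections III and IV treat non-overlapping and overlapping batches. Section V studies the choice of batch sizes, and Section VI concludes. The proofs are in the Appendix.

## II. System Model

### A. System Architecture and Task Batching Schemes

A job has $M$ tasks, and there are $N$ workers. An *assignment* gives worker $v$ a *batch* $S_v\subseteq\{1,\dots,M\}$. The *hosts* of task $j$ form the set $A_j=\{v:j\in S_v\}$, which we assume is nonempty. A set of workers is a *cover* if it meets every $A_j$. We write $c_k$ for the number of covers of size $k$.

In Sections III and IV, unless stated otherwise,
$$M=Bb,\qquad N\ge B,\qquad |S_v|\le b\ \text{ for all }v. \tag{1}$$
The setting of [1] is $M=N$.

*1) Non-overlapping batches.* An assignment is *non-overlapping* if any two batches are equal or disjoint. It is *balanced non-overlapping* if the tasks are split into $B$ batches of size $b$, every worker holds one of them, and each has $\lfloor N/B\rfloor$ or $\lceil N/B\rceil$ hosts. This assignment is unique up to relabeling, and we mark its quantities with a star.

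*2) Overlapping batches.* All other assignments are *overlapping*. Different tasks may have different numbers of hosts.

*3) An example.* Let $M=N=6$ and $b=2$. The balanced non-overlapping assignment has $(c_3,c_4)=(8,12)$. The cyclic assignment $S_v=\{v,v+1\}$, taken modulo $6$, has $(c_3,c_4)=(2,9)$. If two uniformly chosen workers stall, the other four can finish the job with probability $12/15$ in the first case and $9/15$ in the second.

### B. Service Time Model

Worker $v$ reports its whole batch at a random time $X_v\in[0,\infty)$. The *job compute time* is
$$T=\max_j\ \min_{v\in A_j}X_v .$$
If the result of the job depends on every task, the master must hear from a cover, however the workers encode their messages. Our lower bounds on $T$ therefore apply to gradient codes [3] as well.

The service times are *exchangeable* if their joint law is invariant under permutations of the workers. Examples are i.i.d. times, times with a common random slowdown, a fixed number of randomly placed stragglers, and arbitrary times attached to the workers in a uniformly random order.

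Let $X_{(1)}\le\dots\le X_{(N)}$ be the ordered times, and let $Z_x$ be the number of workers finished by time $x$. Under exchangeability, given $Z_x=k$, the finished workers form a uniformly random $k$-set. Thus
$$\Pr\{T\le x\}=\sum_{k=0}^N \Pr\{Z_x=k\}\,\frac{c_k}{\binom Nk}. \tag{2}$$

All logarithms are natural.

## III. Compute Time with Non-overlapping Batches

We begin by counting the covers of a non-overlapping assignment in a form that can be compared with other assignments.

**Definition 1.** We write $X\ge_{\rm st}Y$ if $\Pr\{X>x\}\ge\Pr\{Y>x\}$ for every $x$.

**Definition 2.** Let $d=(d_1,\dots,d_B)$ be a vector of positive integers with sum at most $N$. A binary word of length $N$ is *$d$-admissible* if it begins with
$$0^{g_1}1\,0^{g_2}1\cdots0^{g_B}1,\qquad 0\le g_i<d_i .$$
Let $f_k(d)$ be the number of $d$-admissible words with exactly $k$ ones.

Thus $f_k(d)=0$ for $k<B$. For $k\ge B$,
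$$f_k(d)=\sum_{0\le g_i<d_i}\binom{N-B-g_1-\dots-g_B}{k-B}. \tag{3}$$
This expression is symmetric in the entries of $d$. A term is positive exactly when $\sum_i g_i\le N-k$.

**Lemma 1.** *If the job is split into $B$ disjoint batches, batch $i$ has $d_i$ hosts, and the remaining workers are idle, then $c_k=f_k(d)$.*

Call $d$ *balanced* if its entries sum to $N$ and differ by at most one. For such $d$, Lemma 1 gives $f_k(d)=c_k^*$.

**Lemma 2.** *For every $d$ and $k$ we have $f_k(d)\le c_k^*$. The inequality is strict if $d$ is not balanced and $B\le k\le N-\lfloor N/B\rfloor$.*

## IV. Compute Time with Overlapping Batches

### A. Exchangeable Workers

The next lemma replaces an arbitrary assignment by a non-overlapping one that is at least as good for every $k$.

**Lemma 3.** *Assume (1). Let $\delta_1\le\dots\le\delta_M$ be the numbers of hosts of the tasks, and put $d_i=\delta_{(i-1)b+1}$ for $1\le i\le B$. Then $\sum_i d_i\le N$, and $c_k\le f_k(d)$ for every $k$.*

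The proof repeatedly chooses an uncovered task and examines its hosts. Branching on an uncovered edge is the classical way to show that a hypergraph with edges of size at most $r$ and covering number $\tau$ has at most $r^\tau$ minimum covers [9]. Here we also record the unsuccessful probes, which gives a sharp bound for covers of every size. Taking the least replicated tasks first handles unequal replication.

**Theorem 1.** *Consider any assignment satisfying (1).*

*(i) For every $k$ we have $c_k\le c_k^*$. If equality holds for one $k$ with $B\le k\le N-\lceil N/B\rceil$, then the assignment is balanced non-overlapping.*

*(ii) For all exchangeable service times, $T\ge_{\rm st}T^*$. If also $\mathbb E[T^*]<\infty$ and*
$$\Pr\{X_{(B)}<X_{(N-\lceil N/B\rceil+1)}\}>0,$$
*then $\mathbb E[T]>\mathbb E[T^*]$ unless the assignment is balanced non-overlapping.*

One assignment therefore minimizes the mean, every quantile and every positive moment of the compute time.

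To recover the inequality of [8], take a distribution on $b$-sets with rational probabilities. Represent it by the batches of $N$ workers, where $B\mid N$. Draw workers uniformly with replacement, and let $X_v$ be the first time that $v$ is drawn. These times are exchangeable, and $T$ is the collection time. General distributions follow by continuity.

The batches may also be the closed neighborhoods of a $(b-1)$-regular graph on $Bb$ vertices. Part (i) then says that $B$ disjoint copies of $K_b$ have the most dominating sets of each size. For graphs of this order, that is the coefficientwise form of the bound on the dominating set polynomial in [7].

Theorem 1 also applies when the workers differ but the designer does not know which is which.

**Corollary 1.** *Let $\mathcal P$ be any family of joint service time laws that is closed under relabeling the workers. Consider random assignments that satisfy (1) and are independent of the service times. Among them, the balanced non-overlapping assignment with uniformly permuted workers minimizes $\sup_{\mathcal P}\mathbb E[T]$, and it minimizes $\sup_{\mathcal P}\Pr\{T>x\}$ for every $x$.*

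### B. Several Classes of Workers

Now let the workers form classes of sizes $Br_1,\dots,Br_G$, where the $r_g$ are positive integers. Different classes may have different service time laws, and they may depend on one another.

**Theorem 2.** *Suppose that the joint law of the service times is invariant under the permutations that preserve each class. Let $T^\circ$ be the compute time when each of $B$ disjoint batches of size $b$ has $r_g$ hosts in class $g$, for every $g$. If an assignment satisfies (1) and gives every task at most $r_g$ hosts in each class $g$, then $T\ge_{\rm st}T^\circ$.*

The case $r_1=\dots=r_G=1$ covers all the overlapping schemes considered in [1], with their groups as the classes.

### C. Necessity of the Assumptions

Theorem 1 needs $b\mid M$. For $M=N=3$ and $b=2$, any two workers of the cyclic assignment form a cover. In a non-overlapping assignment some batch has only one host, so some pair is not a cover.

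Theorem 2 needs the bound on the hosts in each class. Take $B=2$ and two classes of two workers. Independently in each class, let exactly one uniformly chosen worker be fast. If each class holds one batch, the fast workers always cover the job. If each batch has one host in each class, they do so with probability $1/2$.

Finally, independence cannot replace exchangeability.

**Proposition 1.** *For $M=6$, $b=2$ and $N=15$, there are independent, non-identically distributed service times for which an overlapping assignment has a strictly smaller mean compute time than every non-overlapping assignment satisfying (1).*

The example uses the incidence structure of the six perfect matchings of the Petersen graph, which is known to give integrality gaps in scheduling [10].

## V. Optimum Redundancy Level

A larger batch takes longer to compute, so the batch sizes are part of the design. In [1] the size is optimized over balanced non-overlapping assignments. We now drop (1) and allow every assignment. The sizes may differ between workers and need not divide $M$.

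Fix a deadline $x$. Assume that the workers are independent, and that a worker with $m$ tasks misses the deadline with probability $q_m\in(0,1]$. With the convention $-\log0=\infty$, define
$$\psi(\beta)=\min_{1\le m\le M}\ \Bigl[-\frac1m\log\bigl(1-q_m^{\beta m}\bigr)\Bigr],\qquad\beta>0 .$$
Here $\beta$ is a number of workers per task. Disjoint batches of size $m$, each with $\beta m$ hosts, meet the deadline with probability $(1-q_m^{\beta m})^{M/m}$. Apart from divisibility, $e^{-M\psi(\beta)}$ is thus the best success probability of such a design.

**Theorem 3.** *Let $\Psi:(0,\infty)\to\mathbb R$ be convex and nonincreasing, with $\Psi\le\psi$. Under the assumptions above, every assignment satisfies*
$$\Pr\{T\le x\}\le\exp\bigl(-M\,\Psi(N/M)\bigr).$$

The proof starts with the repeated use of Hölder's inequality that underlies [6], in the mixed-norm form of [11]. It then shows that mixing batch sizes among the hosts of a task cannot raise the resulting bound above that of the best single size.

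For the rest of this section we use the model of [1, Section V]. That is, $M=N$ and $X_v=|S_v|\,\tau_v$, where the $\tau_v$ are i.i.d.

### A. Shifted-Exponential Distribution

Let $\Pr\{\tau_v>t\}=e^{-\mu(t-\Delta)}$ for $t\ge\Delta>0$. For $B\mid N$, the compute time $T_B^*$ of the balanced non-overlapping assignment with $B$ batches satisfies [1, Theorem 3 and its proof]
$$\Pr\{T_B^*\le x\}=\bigl(1-e^{-\mu(x-N\Delta/B)}\bigr)^B\quad(x\ge N\Delta/B),\qquad \mathbb E[T_B^*]=\frac{N\Delta}{B}+\frac{H_B}{\mu}, \tag{4}$$
where $H_B=\sum_{i\le B}1/i$. Letting $B$ be real in the first formula gives a bound for all assignments.

**Theorem 4.** *In this model, every assignment and every $x>0$ satisfy*
$$\Pr\{T\le x\}\le\max_{B\in\mathbb R,\ B>N\Delta/x}\bigl(1-e^{-\mu(x-N\Delta/B)}\bigr)^B . \tag{5}$$
*For each divisor $B>N\Delta\mu$ of $N$, there is a deadline at which $T_B^*$ attains (5). Moreover, every assignment satisfies*
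$$\mathbb E[T]\ge\frac{1+\gamma+\log(N\Delta\mu)}{\mu}, \tag{6}$$
*where $\gamma$ is Euler's constant.*

Let $B\mid N$ and put $\rho=N\Delta\mu/B$. Since $H_B<\log B+\gamma+1/(2B)$, formulas (4) and (6) give
$$\mathbb E[T_B^*]-\mathbb E[T]<\frac1\mu\Bigl(\rho-1-\log\rho+\frac1{2B}\Bigr).$$
The rule in [1, Corollary 2] chooses $B$ close to $N\Delta\mu$. When $B=N\Delta\mu$ is feasible, overlapping and unequal batches together can save less than $1/(2B\mu)$.

### B. Pareto Distribution

Let $\Pr\{\tau_v>t\}=(\sigma/t)^\alpha$ for $t\ge\sigma$.

**Theorem 5.** *Fix $\sigma,\alpha>0$. As $N\to\infty$, the minimum of $\mathbb E[T]$ over all assignments is*
$$\frac{e\sigma}{\alpha}\,(\log N-\log\log N)+O(1).$$
*A non-overlapping assignment whose batch sizes differ by at most one attains this value up to $O(1)$.*

## VI. Conclusion

When the batch capacity divides the job size, balanced non-overlapping batches are optimal for every number of finished workers, and hence for every exchangeable law of the service times. For independent shifted-exponential and Pareto workers in the scaling model of [1], we also bounded the gain from unequal and overlapping batches. We have not determined the exact optimum when the capacity does not divide the job size, or the exact minimum mean when the batch sizes are free.

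## References

[1] A. Behrouzi-Far and E. Soljanin, "Efficient replication for straggler mitigation in distributed computing," arXiv:2006.02318, 2020.

[2] J. Dean and L. A. Barroso, "The tail at scale," *Commun. ACM*, vol. 56, no. 2, 2013.

[3] R. Tandon, Q. Lei, A. G. Dimakis, and N. Karampatziakis, "Gradient coding," arXiv:1612.03301, 2016.

[4] S. Li, S. M. Mousavi Kalan, A. S. Avestimehr, and M. Soltanolkotabi, "Near-optimal straggler mitigation for distributed gradient methods," arXiv:1710.09990, 2017.

[5] H. Yu and P. B. Gibbons, "Optimal inter-object correlation when replicating for availability," *Distrib. Comput.*, vol. 21, pp. 367–384, 2009.

[6] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Ann. Probab.*, vol. 20, pp. 1893–1901, 1992.

[7] J. Cutler and A. J. Radcliffe, "Counting dominating sets and related structures in graphs," arXiv:1503.00998, 2015.

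[8] N. I. Zderzhikov and D. A. Shabanov, "Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings," arXiv:2611.38970, 2026.

[9] A. Gyárfás, "Partition covers and blocking sets in hypergraphs" (in Hungarian), *MTA SZTAKI Tanulmányok*, vol. 71, 1977.

[10] A. Kurpisz, M. Mastrolilli, C. Mathieu, T. Mömke, V. Verdugo, and A. Wiese, "Semidefinite and linear programming integrality gaps for scheduling identical machines," *Math. Program.*, vol. 172, 2018.

[11] A. Benedek and R. Panzone, "The spaces $L^P$, with mixed norm," *Duke Math. J.*, vol. 28, 1961.

## Appendix

### A. Proof of Lemma 1

A cover contains a nonempty set of hosts of each batch and any set of idle workers. Hence
$$\sum_kc_ku^k=(1+u)^{N-\sum_i d_i}\prod_{i=1}^B\bigl((1+u)^{d_i}-1\bigr).$$
Substitute $(1+u)^{d_i}-1=\sum_{0\le g_i<d_i}u(1+u)^{d_i-1-g_i}$. The right side becomes $\sum_g u^B(1+u)^{N-B-\sum_i g_i}$, whose coefficient of $u^k$ is $f_k(d)$. ∎

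### B. Proof of Lemma 2

Assume that $k\ge B$ and that $d$ is not balanced. Let $d_1$ be a smallest entry, so that $d_1\le\lfloor N/B\rfloor$.

If $\sum_i d_i<N$, increase $d_1$ by one. This only adds terms to (3), and one added term has $\sum_i g_i=d_1$.

Otherwise some entry, say $d_2$, is at least $d_1+2$. Replace $(d_1,d_2)$ by $(d_1+1,d_2-1)$.

- The removed pairs $(g_1,g_2)$ have $g_2=d_2-1$. Their sums are $d_2-1,\dots,d_1+d_2-2$, each occurring once.
- The added pairs have $g_1=d_1$. Their sums are $d_1,\dots,d_1+d_2-2$, each occurring once.

A term of (3) depends only on $\sum_i g_i$. So the net effect is again to add terms, one of which has $\sum_i g_i=d_1$.

In both cases $f_k$ does not decrease, and it increases strictly if $d_1\le N-k$. The first move increases $\sum_i d_i$. The second preserves that sum and decreases $\sum_i d_i^2$. Finitely many moves therefore reach a balanced vector. ∎

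### C. Proof of Lemma 3

Since the $\delta_j$ are sorted,
$$b\sum_{i=1}^Bd_i\le\sum_{j=1}^M\delta_j=\sum_{v=1}^N|S_v|\le Nb. \tag{7}$$

We encode each cover $C$ by a binary word. To *probe* a worker is to write $1$ if it belongs to $C$ and $0$ otherwise. There are $B$ stages, and each ends as soon as a $1$ is written. Let $v_i$ be the member of $C$ found in stage $i$.

In stage $i$, choose a task that has at most $d_i$ hosts and is held by none of $v_1,\dots,v_{i-1}$. Such a task exists, because these workers hold at most $(i-1)b$ tasks, while at least $(i-1)b+1$ tasks have at most $d_i$ hosts. Probe its unprobed hosts one at a time until a member of $C$ is found. The task and the probing order are chosen by a fixed rule that depends only on the earlier answers.

The stage does end with a $1$. Indeed, $C$ contains a host of the chosen task. That host was not probed in an earlier stage, since the only members of $C$ probed earlier are $v_1,\dots,v_{i-1}$. So stage $i$ writes $0^{g_i}1$ with $g_i<d_i$.

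After stage $B$, probe the remaining workers in increasing order. The result is a $d$-admissible word with $|C|$ ones. Each prefix of the word determines the next worker to be probed, so the word determines $C$. Hence $c_k\le f_k(d)$. ∎

### D. Proof of Theorem 1

*(i)* Lemmas 3 and 2 give $c_k\le f_k(d)\le c_k^*$.

Suppose that equality holds for some $k$ with $B\le k\le N-\lceil N/B\rceil$. Write $N=Br+s$ with $0\le s<B$. By Lemma 2, $d$ is balanced, so equality holds throughout (7). Thus every worker holds exactly $b$ tasks. Also, $(B-s)b$ tasks have $r$ hosts, and the other $sb$ tasks have $r+1$ hosts. Call these tasks *light* and *heavy*, respectively.

The encoding of Lemma 3 is injective for every rule that chooses, in stage $i$, a task with at most $d_i$ hosts that is not held by $v_1,\dots,v_{i-1}$. This remains true after permuting the entries of $d$, provided that such a rule exists. Since $c_k=f_k(d)$, each such encoding maps the covers of size $k$ onto the admissible words with $k$ ones. In particular:

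$(*)$ For every such rule, each vector $g$ with $0\le g_i<d_i$ and $\sum_i g_i\le\lceil N/B\rceil$ is produced by some cover.

*No worker holds both a light and a heavy task.* Suppose that $v$ does, so that $s\ge1$. Keep $d$ in increasing order. In each stage, choose a task with the fewest hosts among those not held by the workers already found. In stage 1, choose a light task of $v$ and probe $v$ first.

By $(*)$, some cover produces $g_{B-s+1}=r$ with all other $g_i$ equal to zero. For this cover, $v_1=v$. The workers $v_1,\dots,v_{B-s}$ then hold at most $(B-s)b-1$ light tasks. Stage $B-s+1$ therefore chooses a light task, and so $g_{B-s+1}\le r-1$. This is a contradiction.

*Any two host sets are equal or disjoint.* Suppose that distinct host sets $A$ and $A'$ intersect. By the previous step they have the same size $h$. Choose $u\in A\cap A'$ and $v\in A\setminus A'$. Note that $2\le h\le\lceil N/B\rceil$.

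Let $B'$ be the number of entries of $d$ equal to $h$. Exactly $B'b$ tasks have $h$ hosts, and their hosts hold no other tasks. If $B'=1$, each of these hosts holds all $b$ of these tasks, which forces $A=A'$. Hence $B'\ge2$.

Move the entries equal to $h$ to the front of $d$. Choose tasks with $h$ hosts in the first $B'$ stages, and tasks of the other kind in the remaining stages. This is always possible, because each worker holds $b$ tasks of a single kind. In stage 1, use $A$, probing $u$ first and $v$ second. If the answers are $0,1$, use $A'$ in stage 2.

By $(*)$, some cover produces $g=(1,h-1,0,\dots,0)$. But $A'$ has at most $h-1$ unprobed members in stage 2, so $g_2\le h-2$. This is again a contradiction.

The assignment is therefore non-overlapping. Every worker holds $b$ tasks, and each batch has $\lfloor N/B\rfloor$ or $\lceil N/B\rceil$ hosts. So the assignment is balanced non-overlapping.

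*(ii)* The stochastic inequality follows from (i) and (2). If $\mathbb E[T^*]<\infty$, integration gives
$$\mathbb E[T]-\mathbb E[T^*]=\sum_k\frac{c_k^*-c_k}{\binom Nk}\int_0^\infty\Pr\{Z_x=k\}\,dx .$$
For any assignment that is not balanced non-overlapping, $c_k^*-c_k>0$ throughout the range $B\le k\le N-\lceil N/B\rceil$. The integrals for these $k$ sum to $\mathbb E[X_{(N-\lceil N/B\rceil+1)}-X_{(B)}]$, which is positive by assumption. ∎

### E. Proof of Corollary 1

Fix one of the two objectives. For $P\in\mathcal P$, let $\bar P$ be the average of all relabelings of $P$. This law is exchangeable.

The supremum over $\mathcal P$ for any random assignment is at least its value under $\bar P$. By Theorem 1, applied to each realization of the assignment, this is at least the value of the balanced non-overlapping assignment under $\bar P$. The latter equals the value of its uniformly permuted version under $P$. Now take the supremum over $P$. ∎

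### F. Proof of Theorem 2

Let $P_1,\dots,P_B$ be the host sets of the non-overlapping assignment. Given the number of finished workers in each class, the finished set is uniform among the sets with those numbers. It therefore suffices to map the covers $C$ of the given assignment injectively to sets that meet every $P_i$, preserving the number of members in each class.

We again probe in $B$ stages, each ending when a member of $C$ is found. All choices follow a fixed rule that depends only on the earlier answers.

In stage $i$, choose a task held by none of the $i-1$ members of $C$ found so far. Extend its unprobed hosts to a set $Q$ of unprobed workers with exactly $r_g$ members in each class $g$. This is possible because at most $(i-1)r_g$ workers of class $g$ have been probed. As in Lemma 3, the task has an unprobed host in $C$, so $Q$ meets $C$.

Choose a class-preserving bijection from $Q$ to $P_i$. Probe the workers of $Q$ until a member of $C$ is found, writing each answer at the corresponding position of $P_i$.

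After stage $B$, match the unprobed workers to the unwritten positions, in increasing order within each class, and write their answers there. The positions marked $1$ form a set that meets every $P_i$ and has the same class sizes as $C$. The earlier answers determine both the next worker to be probed and the position of its answer. So this set determines $C$. ∎

### G. Proof of Proposition 1

Index the workers by the pairs $\{i,j\}\subset\{1,\dots,6\}$, and give worker $\{i,j\}$ the tasks $i$ and $j$. Any two of the host sets $A_1,\dots,A_6$ intersect. For $a\in\mathbb R^{15}$ write $a(A)=\sum_{v\in A}a_v$, and let
$$W=\{a:\ a(A_i)=1\text{ for all }i\}.$$
This affine space contains the constant vector $1/5$, and each of its points has total weight $3$.

Suppose that a set $A$ of workers has $a(A)=1$ for every $a\in W$. Then $\mathbf 1_A=\sum_i\lambda_i\mathbf 1_{A_i}$ with $\sum_i\lambda_i=1$. Thus $\lambda_i+\lambda_j\in\{0,1\}$ for $i\ne j$, and each $2\lambda_i$ is an integer.

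If some $\lambda_i=-h<0$, the other five are at least $h$, and the sum is at least $4h\ge2$. So all $\lambda_i$ are nonnegative. Two entries equal to $1/2$ would give a pair with sum $1/2$. Hence $\lambda$ is a unit vector, and $A$ is one of the $A_i$.

By avoiding finitely many proper affine subspaces of $W$, we can choose a positive $a\in W$ for which only the sets $A_i$ have weight $1$. A non-overlapping assignment has three pairwise disjoint host sets. They cannot all have weight at least $1$, since they would then be three of the $A_i$. So one of them has weight at most $1-\eta$, where $\eta>0$ depends only on $a$.

Independently for each $v$, let $X_v=2$ with probability $\varepsilon^{a_v}$, and $X_v=1$ otherwise. The overlapping assignment has $\mathbb E[T]\le1+6\varepsilon$. Every non-overlapping assignment has $\mathbb E[T]\ge1+\varepsilon^{1-\eta}$, which is larger for small $\varepsilon$. ∎

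### H. Proof of Theorem 3

Discard the idle workers, and number the others so that the sizes $|S_v|$ are nondecreasing. Put $\beta_j=\sum_{v\in A_j}1/|S_v|$. Then $\sum_j\beta_j\le N$.

*Step 1: separating the tasks.* Let $F_j^{(0)}$ be the indicator that some host of task $j$ meets the deadline. Define
$$F_j^{(v)}=\Bigl(\mathbb E_v\bigl[(F_j^{(v-1)})^{|S_v|}\bigr]\Bigr)^{1/|S_v|},$$
where $\mathbb E_v$ averages over worker $v$ only. Only the factors with $j\in S_v$ depend on worker $v$. Hölder's inequality therefore gives
$$\mathbb E_v\prod_jF_j^{(v-1)}\le\prod_jF_j^{(v)} .$$
After the last worker, the $j$th factor is a constant $\zeta_j$. By independence, $\Pr\{T\le x\}\le\prod_j\zeta_j$.

By induction, $F_j^{(v)}$ equals $1$ if some host of $j$ numbered above $v$ meets the deadline, and equals a constant $z$ otherwise. Initially $z=0$. A host with batch size $m$ changes $z$ to $z'$, where
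$$1-(z')^m=q_m(1-z^m). \tag{8}$$

*Step 2: one task.* We show that $-\log\zeta_j\ge\psi(\beta_j)$. Drop the index $j$. Let $m_1\le\dots\le m_n$ be the batch sizes of the hosts, and let $0=z_0\le z_1\le\dots\le z_n=\zeta<1$ be the successive values in (8). We may assume that $\zeta>0$. Put
$$h_m(z)=-\log(1-z^m),\qquad G_m(z)=\frac{h_m(z)}{h_m(\zeta)}\quad(0\le z\le\zeta).$$

Each $G_m$ is a distribution function on $[0,\zeta]$. For $m<l$, the ratio
$$\frac{h_l'(z)}{h_m'(z)}=\frac lm\cdot\frac{z^{-m}-1}{z^{-l}-1}$$
increases with $z$, because $(u^{l/m}-1)/(u-1)$ increases with $u>1$ by convexity. Hence $G_l'-G_m'$ changes sign once, from negative to positive. Since $G_l-G_m$ vanishes at both ends, $G_l\le G_m$. It follows that
$$\sum_{i=1}^n\bigl[G_{m_i}(z_i)-G_{m_i}(z_{i-1})\bigr]=1+\sum_{i=1}^{n-1}\bigl[G_{m_i}(z_i)-G_{m_{i+1}}(z_i)\bigr]\ge1=\sum_{i=1}^n\frac1{\beta m_i}.$$

By (8), the $i$th term on the left equals $-\log q_{m_i}/h_{m_i}(\zeta)$. So some $m=m_i$ satisfies $h_m(\zeta)\le-\beta m\log q_m$. This means that $\zeta^m\le1-q_m^{\beta m}$, and therefore $-\log\zeta\ge\psi(\beta)$.

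*Step 3: averaging.* Convexity and monotonicity give
$$\sum_j\psi(\beta_j)\ge\sum_j\Psi(\beta_j)\ge M\,\Psi(N/M).$$
Together with Steps 1 and 2, this proves the theorem. ∎

### I. Proof of Theorem 4

*An auxiliary convex function.* For $0<p<1$, let $H(p)=-p\log p-(1-p)\log(1-p)$, and put
$$s(p)=\frac{H(p)}{1-p},\qquad\lambda(p)=\frac{H(p)}p .$$
Then
$$s'(p)=\frac{-\log p}{(1-p)^2}>0,\qquad\lambda'(p)=\frac{\log(1-p)}{p^2}<0,$$
and $s(p)$ runs through $(0,\infty)$. So $\varphi(s(p))=\lambda(p)$ defines a decreasing function on $(0,\infty)$. It is convex, because
$$\frac d{dp}\log\Bigl|\frac{\lambda'(p)}{s'(p)}\Bigr|=-\frac2{p(1-p)}+\frac1{p\,|\log p|}+\frac1{(1-p)\,|\log(1-p)|}\le0 .$$
Here we used $|\log p|\ge1-p$ and $|\log(1-p)|\ge p$.

We claim that
$$\varphi(t)=\min_{0<y<1}\Bigl[-\frac1y\log\bigl(1-e^{-t(1-y)}\bigr)\Bigr]. \tag{9}$$
Fix $t$ and $y$, and let $u$ be the expression in brackets. Then $e^{-uy}+e^{-t(1-y)}=1$. Put $p=t/(t+u)$, so that $pu=(1-p)t$. Nonnegativity of relative entropy gives
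$$H(p)\le p\,uy+(1-p)\,t(1-y)=pu=(1-p)t .$$
Thus $u\ge\lambda(p)$ and $t\ge s(p)$, whence $u\ge\varphi(s(p))\ge\varphi(t)$. Conversely, if $t=s(p)$ and $y=-p\log p/H(p)$, direct substitution gives $u=\lambda(p)$. This proves (9).

*The deadline bound.* If $m\Delta\ge x$, then $q_m=1$, and the corresponding term in $\psi$ is infinite. Otherwise, put $y=m\Delta/x$. Then $q_m^{\beta m}=e^{-\beta\mu x(1-y)}$. By (9), Theorem 3 applies with $\Psi(\beta)=(\Delta/x)\,\varphi(\beta\mu x)$, and gives
$$\Pr\{T\le x\}\le\exp\Bigl(-\frac{N\Delta}x\,\varphi(\mu x)\Bigr).$$
Substituting $B=N\Delta/(xy)$ in (9) turns this into (5).

If $\mu x=s(p)$, the maximum in (5) is attained at
$$B=N\Delta\mu\cdot\frac{1-p}{-p\log p}.$$
As $p$ ranges over $(0,1)$, this takes every value above $N\Delta\mu$. By (4), the bound is attained as claimed.

*The mean.* The inequalities $1-u\le e^{-u}$ and $e^u\ge eu$ give
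$$\bigl(1-e^{-\mu(x-N\Delta/B)}\bigr)^B\le\exp\bigl(-Be^{N\Delta\mu/B}e^{-\mu x}\bigr)\le\exp\bigl(-N\Delta\mu\,e^{1-\mu x}\bigr).$$
The last expression is the distribution function of a Gumbel variable with mean $(1+\gamma+\log(N\Delta\mu))/\mu$. Since $T>0$, it stochastically dominates that variable, and (6) follows. ∎

### J. Proof of Theorem 5

Let $N$ be large, and put $\kappa=e\sigma/\alpha$ and $L=\log N-\log\log N$.

*Lower bound.* If $m\sigma\ge x$, then $q_m=1$. Otherwise $1/m>\sigma/x$. Also $m\log(x/(m\sigma))\le x/(e\sigma)$, so $q_m^{\beta m}\ge e^{-\beta x/\kappa}$. Theorem 3 therefore applies with $\Psi(\beta)=(\sigma/x)e^{-\beta x/\kappa}$.

For $x=\kappa(L-u)$ with $0\le u<L$, we have $x\le\kappa\log N$, and so
$$\Pr\{T\le x\}\le\exp\Bigl(-\frac{\sigma\log N}{x}\,e^u\Bigr)\le\exp(-\alpha e^{u-1}).$$
Consequently
$$\mathbb E[T]\ge\kappa L-\kappa\int_0^\infty\exp(-\alpha e^{u-1})\,du=\kappa L-O(1).$$

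*Upper bound.* Put $m=\lceil L/\alpha\rceil$ and $B=\lfloor N/m\rfloor$. Since $N-Bm<m\le B$, the tasks can be split into $B$ batches of size $m$ or $m+1$. Give each batch $m$ hosts, and put $\varepsilon=1/(\alpha m)$.

The minimum of $m$ independent task times has the law of $\sigma e^{\varepsilon E}$, where $E$ is a standard exponential variable. The maximum of $B$ independent standard exponential variables has the law of $\sum_{i\le B}E_i/i$, with the $E_i$ independent and standard exponential. Hence
$$\mathbb E[T]\le(m+1)\,\sigma\prod_{i=1}^B\Bigl(1-\frac\varepsilon i\Bigr)^{-1}=(m+1)\,\sigma\exp\bigl(\varepsilon H_B+O(\varepsilon^2)\bigr).$$
Both $H_B$ and $\alpha m$ equal $L+O(1)$. The right side is therefore $\kappa L+O(1)$. ∎
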